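# Learning a policy that is never worse in expectation than its benchmark: a sharp threshold under truncation by death

Claude

*Autonomous unpublished manuscript*

**Abstract.** When outcomes are truncated by death, the utility of a treatment policy among always-survivors is only partially identified. Minimax regret yields a policy that is no worse than a benchmark if the distribution of the data is known, but estimated policies keep this property only approximately. We ask whether a learner can be *safe*: no worse than the benchmark in expected survival and expected survivor utility, under every distribution and with no error term. For randomized trials with bounded outcomes and monotone survival, the answer depends on the tail of the sample size $N$. Suppose that $\mathbb P(N>m)\le\alpha_m$ is required under every distribution, where $\alpha_m\downarrow0$, and let $\Gamma=\sum_m m^{-3/2}\{\log(1/\alpha_m)\}^{1/2}$. If $\Gamma=\infty$, every safe learner reproduces the benchmark on average. If $\Gamma<\infty$, one safe learner is strictly better on both criteria whenever a guaranteed strict improvement on both exists among the patients whom the benchmark randomizes. Hence a continuing program can dominate a benchmark bounded away from 0 and 1 under summable polynomial discounting, but not under exponential discounting. For such benchmarks, and trials that rarely exceed a planned size, the minimax regret of safe learners has exact order $\min(1,\Gamma)$ for binary outcomes without covariates. With covariates, any learner can be made safe, with an explicit regret bound.

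**Keywords:** admissibility, Bernoulli factory, partial identification, principal stratification, safe policy improvement

## 1 Introduction

A learned treatment policy usually replaces one that is already in use. Before asking whether the new policy is optimal, a decision maker wants to know that adopting it will not make patients worse off. Much work on policy learning therefore measures performance against a benchmark (e.g., Thomas et al., 2015; Kallus and Zhou, 2021; Ben-Michael et al., 2025).

The comparison is difficult when some patients die before their outcome is measured. Outcomes can then be compared only among patients who would survive under either treatment (Frangakis and Rubin, 2002), and the data only bound this comparison (Zhang and Rubin, 2003; Lee, 2009). Huang and Jiang (2026) maximize the worst-case gain in survivor average utility among policies that preserve the survival rate of the benchmark. Their population solution is at least as good as the benchmark on both criteria. Their estimator has this property only asymptotically, and it can violate the survival constraint in their numerical studies.

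We ask whether the guarantee can hold exactly for a learned policy. Following Manski (2004), we evaluate a learner by averaging over the training data. We call it safe if it is no worse than the benchmark on both criteria under every distribution. The methods we know of stop short of this requirement. They allow a positive failure probability (Thomas et al., 2015; Sun, 2021) or control an expected loss at a chosen tolerance (Prinster et al., 2026; Jin and Egami, 2026). There is also a known obstacle. Montiel Olea et al. (2025) prove that, under nontrivial partial identification in Gaussian and other boundedly complete models, every decision rule is admissible. In those models nothing dominates the benchmark.

We determine exactly when this obstacle can be removed (Section 3). It persists under adaptive assignment and sequential stopping as long as the tail of the sample size makes a certain series diverge. It disappears as soon as the series converges, even if the sample size is drawn before the trial starts. For example, a uniform tail bound $\exp\{-m/(\log m)^\beta\}$ permits a safe improvement of a randomized benchmark if and only if $\beta>2$. The same series decides whether a program that keeps learning can dominate such a benchmark in discounted welfare.

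We then study the cost of safety for benchmarks bounded away from 0 and 1 (Section 4). For binary outcomes without covariates, the series also gives the order of the minimax regret. For general covariates, we give a three-step procedure that makes any learner safe, with no smoothness or margin condition. Section 5 considers many subgroups, few of which can be improved. There the construction beats every rule based on equal sample sizes, safe or not, by an unbounded factor in worst-case regret. Section 6 discusses limitations. Proofs, and an extension to other partially identified utilities, are in the Supplementary Material.

Our arguments draw on several earlier ideas. That dominance forces equal mean policies wherever the sign of the effect is ambiguous is the key step of Montiel Olea et al. (2025). Bounded variables with a prescribed mean are the subject of Bernoulli factories (Keane and O'Brien, 1994). In that literature, exponential tails correspond to analytic functions (Nacu and Peres, 2005) and polynomial tails to finite smoothness (Holtz et al., 2011; see also Koskela et al., 2025; Taylor, 2026). For a single coin, these results cover the two sides far from our threshold but do not locate it. Our construction combines random truncation (McLeish, 2011; Rhee and Glynn, 2015) with averaging over permutations (Nacu and Peres, 2005; Łatuszyński et al., 2011). Our lower bound is a quasi-analyticity argument, in the spirit of Beurling's theorem (see Koosis, 1988) and of Täcklind (1936).

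We write $y_+=\max(y,0)$ and $y_-=\max(-y,0)$. Positive constants $C$ and $c$ may change from line to line and, unless stated otherwise, depend only on the overlap constant $\kappa$ below.

## 2 Notation and assumptions

Each patient has covariates $X$ in a standard Borel space, potential survival indicators $S(0),S(1)$, and potential outcomes $Y(0),Y(1)\in[0,1]$. The outcome $Y(z)$ exists only if $S(z)=1$, and a product containing a zero survival indicator is read as zero. Patients are independent draws from a law $Q$. For a patient given treatment $Z$, we observe $(X,Z,S,SY)$, where $S=S(Z)$ and $Y=Y(Z)$. The principal stratum $U=(S(1),S(0))$ equals $11$ for always-survivors and $10$ for protected patients.

**Assumption 1 (Randomization).** *Given the covariates and the potential variables, $Z$ is Bernoulli with a known probability $e(X)\in[\kappa,1-\kappa]$, where $\kappa>0$.*

**Assumption 2 (Monotonicity).** *$S(1)\ge S(0)$.*

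"Every law" means every $Q$ satisfying Assumption 2. All results remain true if the outcome is restricted to be binary.

A policy $\pi$ maps covariates to a treatment probability, and $\varpi$ is a given benchmark policy. We use the next assumption only where it is stated.

**Assumption 3 (Randomized benchmark).** *$\kappa\le\varpi(x)\le1-\kappa$ for all $x$.*

Let $A(x)=\mathbb E[S(0)\{Y(1)-Y(0)\}\mid X=x]$ and $w(x)=\mathbb E\{S(1)-S(0)\mid X=x\}$. The gains of $\pi$ in utility and in survival are
$$v(\pi)=\mathbb E\{(\pi-\varpi)(X)A(X)\},\qquad b(\pi)=\mathbb E\{(\pi-\varpi)(X)w(X)\}.$$
In terms of the survivor average utility $V$ and the protected survival rate $B$ of Huang and Jiang (2026), these equal $\mathbb P(U=11)\{V(\pi)-V(\varpi)\}$ and $\mathbb P(U=10)\{B(\pi)-B(\varpi)\}$.

The function $A$ is not identified. For $y\in[0,1]$, define the identified quantities
$$\begin{aligned}\ell(x,y)&=\mathbb E[S(0)\{y-Y(0)\}-S(1)\{y-Y(1)\}_+\mid X=x],\\ u(x,y)&=\mathbb E[S(0)\{y-Y(0)\}+S(1)\{Y(1)-y\}_+\mid X=x].\end{aligned}$$
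Monotonicity gives $\ell(x,y)\le A(x)\le u(x,y)$. The functions $A_L=\max_y\ell(\cdot,y)$ and $A_U=\min_yu(\cdot,y)$ take values in $[-1,1]$ and are the trimming bounds of Lee (2009) in dual form. The *guaranteed gain* of a policy and its optimal value are
$$G(\pi)=\mathbb E\min\{(\pi-\varpi)A_L,\ (\pi-\varpi)A_U\}\le v(\pi),\qquad G^*=\sup\{G(\pi):b(\pi)\ge0\}.$$
For binary outcomes, $-G(\pi)/\mathbb P(U=11)$ is the worst-case regret of Huang and Jiang (2026). The functional $G$ is concave, positively homogeneous in $\pi-\varpi$, and 1-Lipschitz in the supremum norm.

A *learner* consists of a stopping time $N$, almost surely finite under every law, and a jointly measurable policy $\hat\pi$ computed from the first $N$ observations. Both may use auxiliary randomization. Its *mean policy* is $\bar\pi(x)=\mathbb E\hat\pi(x)$. The learner is *safe* if
$$\mathbb E\,v(\hat\pi)\ge0\quad\text{and}\quad\mathbb E\,b(\hat\pi)\ge0\qquad\text{under every law.}$$
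These expectations equal $v(\bar\pi)$ and $b(\bar\pi)$. One learner *dominates* another if both expectations are at least as large under every law, and one is larger under some law.

A *tail bound* is a nonincreasing sequence $\alpha=(\alpha_m)_{m\ge1}$ in $[0,1]$ that tends to zero. A learner *obeys* $\alpha$ if $\mathbb P(N>m)\le\alpha_m$ for all $m$ under every law. Define
$$\Gamma(\alpha)=\sum_{m=1}^\infty\frac{\{\log(1/\alpha_m)\}^{1/2}}{m^{3/2}}\in(0,\infty].$$
We say that $\alpha$ has *planned size* $n$ if $\alpha_m=1$ for $m<n$. Then $\alpha_n$ bounds the probability that the trial enrolls more than $n$ patients.

## 3 Existence of safe learners

### 3.1 A sharp threshold for the sample size

Call a law *improvable* if some policy $\pi$ agrees with $\varpi$ wherever $\varpi\in\{0,1\}$ and satisfies $G(\pi)>0$ and $b(\pi)>0$. Our main result holds for an arbitrary benchmark.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and let $\alpha$ be a tail bound.*

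*(a) If $\Gamma(\alpha)=\infty$, every safe learner that obeys $\alpha$ has $\bar\pi(X)=\varpi(X)$ almost surely under every law.*

*(b) Whatever its sample size, a safe learner almost surely agrees with the benchmark at almost every $x$ with $\varpi(x)\in\{0,1\}$, under every law.*

*(c) Let $N$ be independent of the data, with $\mathbb P(N>m)=\alpha_m$. If $\Gamma(\alpha)<\infty$, there is a safe learner with sample size $N$ such that*
$$\mathbb E\,v(\hat\pi)\ge G(\bar\pi)>0\quad\text{and}\quad\mathbb E\,b(\hat\pi)>0\qquad\text{under every improvable law.}$$

*Parts (a) and (b) use only the utility requirement in the definition of safety. They also hold if the assignment probabilities in the trial depend arbitrarily on earlier observations.*

The theorem leaves no intermediate case. When the series diverges, a safe learner gains nothing under any law, however strong the evidence. When it converges, a single learner gains under all improvable laws. By part (b), no safe learner has $G(\bar\pi)>0$ and $b(\bar\pi)>0$ under any other law.

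Part (a) covers fixed samples, group sequential trials with a maximum size, and stopping rules with a uniformly exponential tail. Part (c) covers polynomial tails and tails $\exp(-m^\beta)$ with $0<\beta<1$.

### 3.2 A bounded weight with mean zero under the null

The usual way to protect a benchmark is to deploy a candidate $\pi$ only if a test confirms its benefit. The resulting policy is $\varpi+T(\pi-\varpi)$, where $T$ indicates rejection of the null hypothesis. False rejections make this unsafe. We replace the indicator by a weight whose mean is zero on the whole null hypothesis.

Let $\xi_1,\xi_2,\ldots$ be independent and identically distributed in $[-H,H]^r$, and let $\mu$ be the smallest coordinate of their mean. Fix an integer $n_0\ge1$ and $\eta\in(0,1]$, and put $n_k=2^kn_0$. Let $K$ be an independent nonnegative random integer with $q_k=\mathbb P(K\ge k)>0$ for all $k$. Define
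$$\delta_k=H\left\{\frac{2}{n_{k-1}}\log\frac{r2^k}{\eta q_k}\right\}^{1/2}\quad(k\ge1),\qquad a_k=\sum_{j>k}\delta_j\quad(k\ge0).$$
Let $\mathcal E_k$ be the event that, for each $0\le j\le k$, every coordinate of the average of $\xi_1,\ldots,\xi_{n_j}$ exceeds $a_j$. Let $D_k$ be the fraction of the $n_k!$ orderings of $\xi_1,\ldots,\xi_{n_k}$ under which $\mathcal E_{k-1}\setminus\mathcal E_k$ occurs. The weight is
$$T=\mathbf 1(\mathcal E_0)-\sum_{k=1}^K\frac{D_k}{q_k},\tag{1}$$
and it uses $n_K$ observations.

**Proposition 1.** *If $a_0<\infty$, then:*

*(a) $-\eta\le T\le1$ and $\mathbb ET=\mathbb P(\bigcap_k\mathcal E_k)\ge0$;*

*(b) $\mathbb ET=0$ whenever $\mu\le0$;*

*(c) $1-\mathbb ET\le2r\exp\{-n_0(\mu-a_0)^2/(2H^2)\}$ whenever $\mu>a_0$.*

*Moreover, let $\alpha$ be a tail bound and $n\le5n_0$ a positive integer. If $q_k\ge\alpha_{2^kn}$ for all $k\ge1$, then*
$$a_0\le C(H,r,\eta)\Big[n^{-1/2}+\sum_{m\ge n}m^{-3/2}\{\log(1/\alpha_m)\}^{1/2}\Big].\tag{2}$$

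Thus $T$ estimates without bias the probability that the evidence would remain convincing if the trial continued forever. That probability is zero under the null. Averaging over orderings makes each correction small for every data set, so that $T$ stays bounded after division by $q_k$.

To apply the proposition, we need scores whose means certify a policy. For trimming functions $y_L(x),y_U(x)\in[0,1]$, and with the argument $X$ suppressed, let
$$\psi_L=\frac{(1-Z)S(y_L-Y)}{1-e}-\frac{ZS(y_L-Y)_+}{e},\qquad \psi_U=\frac{(1-Z)S(y_U-Y)}{1-e}+\frac{ZS(Y-y_U)_+}{e},$$
$$\psi_b=(\pi-\varpi)\left\{\frac{ZS}{e}-\frac{(1-Z)S}{1-e}\right\},\qquad\psi_g=(\pi-\varpi)_+\psi_L-(\pi-\varpi)_-\psi_U.\tag{3}$$
All four scores are bounded by $1/\kappa$, and
$$\mathbb E\psi_b=b(\pi),\qquad G(\pi)-\gamma\le\mathbb E\psi_g\le G(\pi),\tag{4}$$
where $\gamma=\mathbb E\{A_L-\ell(X,y_L)\}+\mathbb E\{u(X,y_U)-A_U\}$. Poor trimming functions loosen the bound but never invalidate it, as with the dual bounds of Ji et al. (2023).

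### 3.3 Admissibility and discounted welfare

The same threshold decides whether all learners are admissible.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold.*

*(a) If $\Gamma(\alpha)=\infty$, no learner that obeys $\alpha$ dominates another one that does.*

*(b) Let $\hat\pi_0$ use a fixed sample of size $n$. Suppose that, under some law, its mean policy lies strictly between 0 and 1 with positive probability. If $\alpha$ has planned size $n$ and $\Gamma(\alpha)<\infty$, then some learner that obeys $\alpha$ dominates $\hat\pi_0$.*

In part (b), the probability of exceeding the original sample size can be arbitrarily small.

Random sample sizes also arise without any lottery. Consider a *program* that treats patient $m$ according to a policy $\hat\pi_m$ learned from patients $1,\ldots,m-1$. Give the patients discount weights $d_m\ge0$ with $\sum_md_m=1$. Evaluate the program by $\sum_md_m\mathbb E\,v(\hat\pi_m)$ and $\sum_md_m\mathbb E\,b(\hat\pi_m)$.

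**Corollary 2.** *Suppose that Assumptions 2 and 3 hold, and let $\alpha_m=\sum_{i>m}d_i$. Some program dominates the benchmark if and only if $\Gamma(\alpha)<\infty$. In that case, one dominating program is strictly better on both criteria under every improvable law.*

With a finite horizon or exponential discounting, a program that gains in either criterion under some law must therefore lose survivor utility under another. With weights $d_m\propto m^{-\beta}$, $\beta>1$, no such loss is necessary.

## 4 Regret of safe learners

### 4.1 The minimax cost of safety

We measure regret by $G^*-G(\bar\pi)$, the shortfall in guaranteed expected gain. The series that decides existence also determines its order.

**Theorem 2.** *Suppose that Assumptions 1 to 3 hold, the outcome is binary, and there are no covariates. There are constants $c_0,c,C>0$, depending only on $\kappa$, such that for every $n$ and every tail bound with planned size $n$ and $\alpha_n\le c_0$,*
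$$c\min\{1,\Gamma(\alpha)\}\le\inf\ \sup_{Q:\,w>0}\{G^*-G(\bar\pi)\}\le C\min\{1,\Gamma(\alpha)\}.$$
*The infimum is over all safe learners that obey $\alpha$.*

The upper bound is attained with a sample size drawn in advance, so stopping on the basis of the data improves only the constant. The table gives the resulting orders for large $n$ and fixed $\beta$.

| Tail bound $\alpha_m$ for $m\ge n$ | Order of the minimax regret |
|---|---|
| $c_0(n/m)^3$ | $n^{-1/2}$ |
| $\exp(-m^\beta)$, $0<\beta<1$ | $n^{-(1-\beta)/2}$ |
| $\exp\{-m/(\log m)^\beta\}$, $\beta>2$ | $(\log n)^{1-\beta/2}$ |
| $\exp\{-m/(\log m)^2\}$ or smaller | $1$ |

### 4.2 Making an arbitrary learner safe

We return to general covariates and outcomes. Let $\alpha$ have planned size $n\ge3$, with $\alpha_n\le1/n$ and $\Gamma(\alpha)<\infty$. In Section 3.2, take $n_0=\lfloor n/3\rfloor$, $r=2$, $H=1/\kappa$, $\eta=\kappa$ and $q_k=\alpha_{2^kn}$. Put $\tau=a_0+H\{2\log(4n)/n_0\}^{1/2}$, and write $1$ for the always-treat policy.

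**Estimator 1.** *Draw $K$ and enroll $N=2n_0+n_K$ patients.*

- *Step 1: From the first $n_0$ patients, compute a policy $\pi^\circ$ and trimming functions $y_L,y_U$ by any method.*
- *Step 2: From the next $n_0$ patients, estimate $b(\pi^\circ)$ and $b(1)$ by averaging $\psi_b$. Let $\hat s$ be the smallest $s\in[0,1]$ with $(1-s)\hat b(\pi^\circ)+s\hat b(1)\ge2\tau$, or $\hat s=1$ if there is none. Set $\tilde\pi=(1-\hat s)\pi^\circ+\hat s$.*
- *Step 3: From the remaining patients, compute $T$ in (1), using the scores $\xi=(\psi_b,\psi_g)$ of $\tilde\pi$. Return $\hat\pi=\varpi+T(\tilde\pi-\varpi)$.*

Step 1 can use the estimator of Huang and Jiang (2026). Since $T\ge-\kappa$, Assumption 3 ensures that $\hat\pi$ is a policy.

**Theorem 3.** *Suppose that Assumptions 1 to 3 hold and $\alpha$ is as above. Estimator 1 obeys $\alpha$ and is safe, whatever method is used in Step 1. Under every law with $\mathbb P(U=10)>0$,*
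$$G^*-G(\bar\pi)\le G^*-\mathbb E\,G(\hat\pi)\le\mathbb E\{G^*-G(\pi^\circ)\}_++\mathbb E\gamma+C\,\frac{\mathbb E\{b(\pi^\circ)\}_-+\Gamma(\alpha)}{\mathbb P(U=10)}.$$

For binary outcomes, the middle term is $\mathbb P(U=11)$ times the expected excess worst-case regret studied by Huang and Jiang (2026). The right side consists of the regret, the trimming error and the constraint violation of the initial method, together with $\Gamma(\alpha)$.

For example, $\alpha_m=n^2/m^3$ for $m\ge n$ gives $\mathbb EN\le n+1$, and $\Gamma(\alpha)$ is of order $(\log n/n)^{1/2}$. Both guarantees then hold exactly, at the cost of at most one additional patient on average.

## 5 Application to many subgroups

Safety comes from cancellation across possible trial results. When the policy is learned separately in many subgroups, the cancellation takes place within a single trial. It then removes the need for a multiplicity correction.

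Let $X$ be uniform on $\{1,\ldots,M\}$, let the outcome be binary, and take $e=\varpi=1/2$. The trial enrolls $N_x$ patients from subgroup $x$. Let $\mathcal Q_\varepsilon$ contain the laws with $A_U\ge0$ in every subgroup and $A_L>0$ in at most $\varepsilon M$ subgroups. Under these laws, the optimal policy changes the benchmark in at most a fraction $\varepsilon$ of the subgroups.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold in this setting.*

*(a) For $n\ge2$, there is a safe learner whose sample sizes are drawn independently before the trial, with $\mathbb EN_x\le n$, such that for every $\varepsilon$,*
$$\sup_{\mathcal Q_\varepsilon}\{G^*-G(\bar\pi)\}\le C\varepsilon n^{-1/2}.$$
*Its realized gains $v(\hat\pi)$ and $b(\hat\pi)$ have variance at most $1/(4M)$.*

*(b) Let $\varepsilon>0$ be below an absolute constant, $n\ge\log(1/\varepsilon)$, and $M$ be sufficiently large given $n$ and $\varepsilon$. Every learner with $N_x=n$ for all $x$, safe or not, has*
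$$\sup_{\mathcal Q_\varepsilon}\{G^*-G(\bar\pi)\}\ge c\,\varepsilon\{\log(1/\varepsilon)/n\}^{1/2}.$$

The ratio of the two bounds diverges as $\varepsilon\to0$. Adaptive sampling is known to remove logarithmic factors in sparse problems (Haupt et al., 2011). Here the allocation does not look at the data.

## 6 Discussion

We close with three limitations.

First, safety is an average over the training data. A particular realization of the policy can be worse than the benchmark. The learner offsets such errors by occasionally moving against its candidate policy. Theorem 4 gives one setting in which realized and expected gains are close.

Second, our positive results use known assignment probabilities, whereas Huang and Jiang (2026) also treat observational studies. They also need a benchmark that randomizes. By Theorem 1(b), this last requirement cannot be removed.

Third, we have not optimized constants or studied the computation of the permutation averages $D_k$. Estimator 1 needs these averages only when $K\ge1$, which has probability at most $1/n$.

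# Supplementary Material

Section S1 extends the threshold to other utilities. Section S2 gives the proofs.

## S1 Additional results

Let $W$ be a latent response type, and allow every joint law of $(X,W)$. Treatment $z$ reveals $o_z(W)$. The gain from treatment is a known function $a(W)\in[-1,1]$, so that $v(\pi)=\mathbb E\{(\pi-\varpi)(X)a(W)\}$. This setting includes truncation by death without monotonicity and utilities that depend on the joint potential outcomes (Ben-Michael et al., 2024).

**Theorem S1.** *Suppose that Assumption 1 holds.*

*(a) Suppose that two laws $F_+$ and $F_-$ of $W$ induce the same distribution of $o_z(W)$ for each $z$, and that $\int a\,dF_-<0<\int a\,dF_+$. Let $\Gamma(\alpha)=\infty$. A learner that obeys $\alpha$ and has $\mathbb E\,v(\hat\pi)\ge0$ under every law has $\bar\pi=\varpi$ almost everywhere under every law.*

*(b) Suppose that Assumption 3 holds and $\Gamma(\alpha)<\infty$. Let $\pi$ be a policy and $\psi$ a bounded function of one observation, with $\mathbb E\psi\le v(\pi)$ under every law. Then some learner that obeys $\alpha$ has $\mathbb E\,v(\hat\pi)\ge0$ under every law, with strict inequality whenever $\mathbb E\psi>0$.*

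## S2 Proofs

We write $\Omega_m=\log(1/\alpha_m)$. We use the following inequality of Hoeffding (1963, Theorems 2 and 4). Consider $m$ values in $[-H,H]$, drawn independently or without replacement from a finite population. Their average exceeds its expectation by $y>0$ or more with probability at most $\exp\{-my^2/(2H^2)\}$.

### S2.1 Proof of Proposition 1

On $\mathcal E_{k-1}\setminus\mathcal E_k$, some coordinate has average above $a_{k-1}$ over the first $n_{k-1}$ observations and at most $a_k$ over the first $n_k$. These two averages differ by more than $\delta_k$. Under a uniformly random ordering of fixed values, the first $n_{k-1}$ form a sample without replacement. Hence, for every data set,
$$0\le D_k\le r\exp\{-n_{k-1}\delta_k^2/(2H^2)\}=\eta2^{-k}q_k.\tag{S1}$$
This gives $-\eta\le T\le1$. By exchangeability, $\mathbb ED_k=\mathbb P(\mathcal E_{k-1})-\mathbb P(\mathcal E_k)$. Since $K$ is independent of the data,
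$$\mathbb ET=\mathbb P(\mathcal E_0)-\sum_{k\ge1}\mathbb ED_k=\lim_k\mathbb P(\mathcal E_k),$$
which proves (a).

If $\mu\le0$, then $a_k\ge\delta_{k+1}$ gives $\mathbb P(\mathcal E_k)\le\exp\{-n_k\delta_{k+1}^2/(2H^2)\}\le2^{-k-1}$. This proves (b).

For (c), put $y=\exp\{-n_0(\mu-a_0)^2/(2H^2)\}$. Since $a_k\le a_0$, a union bound gives $1-\mathbb ET\le r\sum_{k\ge0}y^{2^k}$. This is at most $2ry$ if $y\le1/2$, and the claim is trivial otherwise.

For (2), note that $2/n_{k-1}\le20/(2^kn)$, so
$$\delta_k\le H\{20/(2^kn)\}^{1/2}\big[\{\log(r2^k/\eta)\}^{1/2}+\Omega_{2^kn}^{1/2}\big].$$
The first terms sum to at most $C(H,r,\eta)n^{-1/2}$. For the second terms, monotonicity of $\Omega$ gives
$$(\Omega_j/j)^{1/2}\le2^{3/2}\sum_{m=j}^{2j-1}m^{-3/2}\Omega_m^{1/2}.$$
Summing over $j=2^kn$ completes the proof. □

### S2.2 Lemmas for the lower bounds

Call a polynomial $P$ *$m$-bounded* if $|P(z)|\le(|z|+|1-z|)^m$ for all complex $z$. Call $f:[0,1]\to\mathbb R$ *$\alpha$-regular* if, for each $m\ge1$, some $m$-bounded polynomial $f_m$ satisfies $|f-f_m|\le\alpha_m$ on $[0,1]$. Such functions are continuous, and half the difference of two of them is again $\alpha$-regular.

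**Lemma S1.** *Let a learner obey $\alpha$, possibly with adaptive assignment, and let $\Phi$ be a function of its output with $|\Phi|\le1$. For any laws $Q_0$ and $Q_1$, the expectation $f(t)$ of $\Phi$ under $Q_t=(1-t)Q_0+tQ_1$ is $\alpha$-regular.*

*Proof.* Put $f_m(t)=\mathbb E_{Q_t}\{\Phi\mathbf 1(N\le m)\}$, so that $|f-f_m|\le\alpha_m$. After averaging over the assignments and the auxiliary randomization, $\Phi\mathbf 1(N\le m)$ becomes a function of the full data of $m$ patients. This function is bounded by one and does not depend on $t$. Expanding the product measure $Q_t^m$ gives
$$f_m(t)=\sum_{J\subseteq\{1,\ldots,m\}}c_J\,t^{|J|}(1-t)^{m-|J|},\qquad|c_J|\le1.\tag{S2}$$
This polynomial is $m$-bounded. □

**Lemma S2.** *Let $0<\theta\le1/4$, $t\in[2\theta,1-2\theta]$, $L>0$ and $\rho=(\theta/3)\min\{1,(L/m)^{1/2}\}$. If $P$ is $m$-bounded and $|P|\le2e^{-L/2}$ on $[t-2\rho,t]$, then $|P|\le2e^{-3L/8}$ on $[t,t+\rho/300]$.*

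*Proof.* For $z=x+iy$ with $x\in[\theta,1-\theta]$,
$$|z|+|1-z|\le1+\frac{y^2}{2x}+\frac{y^2}{2(1-x)}\le1+\frac{y^2}{\theta}.$$
Hence $|P(z)|\le\exp(my^2/\theta)$.

Consider $z(\zeta)=t-\rho+\rho(\zeta+\zeta^{-1})/2$ on the annulus $1\le|\zeta|\le2$. The inner circle maps onto $[t-2\rho,t]$. On the outer circle, $|\operatorname{Im}z|\le\rho$ and $\operatorname{Re}z\in[t-9\rho/4,t+\rho/4]\subset[\theta,1-\theta]$. Therefore $|P(z(\zeta))|\le e^{L/2}$ there.

By Hadamard's three-circles theorem, the logarithm of the maximum modulus is convex in $\log|\zeta|$. For $|\zeta|=2^s$ with $0\le s\le1/8$, it follows that
$$|P(z(\zeta))|\le(2e^{-L/2})^{1-s}e^{sL/2}\le2e^{-3L/8}.$$
The image of the real interval $[1,2^{1/8}]$ contains $[t,t+\rho/300]$, because $\cosh\{(\log2)/8\}-1>1/300$. □

**Lemma S3.** *Let $0<\theta\le1/4$, and let $f$ be $\alpha$-regular and vanish on $[0,t_0]$, where $t_0\in[2\theta,1-2\theta]$. For $L_0\ge16$ and $j\ge0$, define*
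$$L_j=2^jL_0,\qquad m_j=\min\{m:\Omega_m\ge L_j\},\qquad\Lambda_j=\frac{\theta}{900}\sum_{i\ge j}\min\{1,(L_i/m_i)^{1/2}\}.$$
*Then $|f(t)|\le e^{-L_j/4}$ for $0\le t<\min(t_0+\Lambda_j,1-2\theta)$. Moreover,*
$$\sum_{m\ge m_0}m^{-3/2}\Omega_m^{1/2}\le5\sum_{i\ge0}(L_i/m_i)^{1/2}.\tag{S3}$$

*Proof.* Let $\rho_i=(\theta/3)\min\{1,(L_i/m_i)^{1/2}\}$ and fix $J>j$. Put $x_J=t_0$ and $x_i=\min(x_{i+1}+\rho_i/300,1-2\theta)$ for $i<J$. We show by downward induction that $|f|\le e^{-L_i/4}$ on $[0,x_i]$.

The claim holds for $i=J$. If it holds for $i+1$, then on $[0,x_{i+1}]$,
$$|f_{m_i}|\le e^{-L_i/2}+e^{-L_i}\le2e^{-L_i/2}.$$
Lemma S2 then gives, on $[x_{i+1},x_i]$,
$$|f|\le2e^{-3L_i/8}+e^{-L_i}\le e^{-L_i/4},$$
where the last step uses $e^{L_i/8}>3$. This completes the induction. Letting $J\to\infty$ proves the first assertion.

For $m\ge m_0$, we have $\Omega_m^{1/2}\le\sqrt2\sum_iL_i^{1/2}\mathbf 1(m\ge m_i)$. Indeed, a finite $\Omega_m$ is less than $2L_i$ for the largest $i$ with $m_i\le m$, and both sides are infinite if $\Omega_m=\infty$. Multiply by $m^{-3/2}$, sum over $m$, and use $\sum_{m\ge m_i}m^{-3/2}\le3m_i^{-1/2}$ to obtain (S3). □

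### S2.3 Proof of Theorem 1

Fix a law $Q$ with covariate distribution $P_X$. For a measurable function $\sigma(x)\in\{-1,1\}$, define a law $Q^\sigma$ with the same covariate distribution as follows. Given $X=x$:

- the strata $11$ and $10$ are equally likely;
- $Y(0)$ is Bernoulli$(1/2)$ in stratum $11$;
- $Y(1)=\mathbf 1(U=11)$ if $\sigma(x)=1$, and $Y(1)=\mathbf 1(U=10)$ otherwise.

Under $Q^\sigma$ we have $A=\sigma/4$. In each arm, the law of $(X,S(z),S(z)Y(z))$ does not depend on $\sigma$. Hence, even with adaptive assignment, the mean policy of a learner under $Q_t^\sigma=(1-t)Q^\sigma+tQ$ does not depend on $\sigma$. Denote it by $\bar\pi_t$.

**Part (a).** We prove a more general claim. If $\Gamma(\alpha)=\infty$, and two learners that obey $\alpha$ satisfy $\mathbb E\,v(\hat\pi)\ge\mathbb E\,v(\hat\pi')$ under every law, then their mean policies agree almost everywhere under every law. Part (a) is the case $\hat\pi'=\varpi$.

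For $t\le1/6$, the function $A$ of $Q_t^\sigma$ satisfies $\sigma A\ge(1-t)/4-t>0$. Choose $\sigma=-1$ where $\bar\pi_t>\bar\pi_t'$, and $\sigma=1$ elsewhere. The inequality $\int(\bar\pi_t-\bar\pi_t')A\,dP_X\ge0$ then forces
$$\bar\pi_t=\bar\pi_t'\quad\text{almost everywhere, for each }t\le1/6.\tag{S4}$$
This step does not use the tail bound.

For a measurable set $B$, the function $f(t)=\frac12\int_B(\bar\pi_t-\bar\pi'_t)\,dP_X$ is $\alpha$-regular by Lemma S1 and vanishes on $[0,1/6]$. Apply Lemma S3 with $L_0=16$ and $\theta\le1/12$. The terms of $\Gamma(\alpha)$ with $m<m_0$ are finite, so (S3) gives $\Lambda_j=\infty$ for every $j$. Letting $j\to\infty$ shows that $f=0$ on $[0,1-2\theta)$. Letting $\theta\to0$ and using continuity gives $f(1)=0$. Since $B$ is arbitrary, the mean policies agree under $Q$.

**Part (b).** Take $\hat\pi'=\varpi$ and $t=1/6$ in (S4), and let $B=\{x:\varpi(x)\in\{0,1\}\}$. At each $x\in B$, the difference $\hat\pi(x)-\varpi(x)$ can have only one sign. Therefore $\Phi=\int_B|\hat\pi-\varpi|\,dP_X$ has mean zero under $Q_t^\sigma$. The $m$-fold product of $Q_t^\sigma$ is at least $t^m$ times that of $Q$, so $\mathbb E_Q\{\Phi\mathbf 1(N\le m)\}=0$. Letting $m\to\infty$ proves (b).

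**Part (c).** Fix a countable algebra that generates the Borel sets of the covariate space. Enumerate the triples $(s_i,y_{L,i},y_{U,i})$, $i\ge1$, of rational-valued simple functions on this algebra with $|s_i|\le1$ and $y_{L,i},y_{U,i}\in[0,1]$. For every $P_X$, they are dense in $L_1(P_X)$ among measurable triples with these ranges. Put $\omega=\min(\varpi,1-\varpi)$ and $\pi_i=\varpi+\omega s_i$.

For $j\ge i$, set $T_{ij}=0$ if $N<2^j$. Conditionally on $N\ge2^j$, let $T_{ij}$ be the weight (1) for the scores (3) of $(\pi_i,y_{L,i},y_{U,i})$, with
$$\eta=1,\qquad n_0=2^j,\qquad K=\lfloor\log_2(N/2^j)\rfloor.$$
This weight uses at most $N$ observations. Here $q_k=\mathbb P(N\ge2^{j+k}\mid N\ge2^j)\ge\alpha_{2^{j+k}}>0$. By (2), its threshold $a_0$ is finite and tends to zero as $j\to\infty$. Define
$$\hat\pi=\varpi+\sum_{1\le i\le j}2^{-i-j}T_{ij}(\pi_i-\varpi).$$
This is a policy because $|\hat\pi-\varpi|\le\omega$.

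By Proposition 1 and (4), $\mathbb ET_{ij}\ge0$, and $\mathbb ET_{ij}>0$ only if $G(\pi_i)>0$ and $b(\pi_i)>0$. Concavity of $G$ and $G(\varpi)=0$ give
$$v(\bar\pi)\ge G(\bar\pi)\ge\sum_{i\le j}2^{-i-j}(\mathbb ET_{ij})G(\pi_i),\qquad b(\bar\pi)=\sum_{i\le j}2^{-i-j}(\mathbb ET_{ij})b(\pi_i).$$
All terms are nonnegative, so the learner is safe.

Now let the law be improvable, with improving policy $\pi$. Truncate $\pi-\varpi$ to $[-R\omega,R\omega]$ and write the result as $R\omega s$, where $|s|\le1$. It converges pointwise to $\pi-\varpi$ as $R\to\infty$. By bounded convergence and homogeneity, $G(\varpi+\omega s)>0$ and $b(\varpi+\omega s)>0$ for some $R$.

The functions $\ell(x,\cdot)$ and $u(x,\cdot)$ are uniformly bounded and Lipschitz, and they have measurable optimizers. Approximating $s$ and these optimizers in $L_1(P_X)$ yields an index $i$ for which both scores have positive mean. Proposition 1(c) then gives $\mathbb ET_{ij}>0$ for large $j$. Both sums above are therefore positive. □

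### S2.4 Proofs of Corollaries 1 and 2

**Corollary 1.** Part (a) follows from the general claim in the proof of Theorem 1(a).

For (b), draw $N$ with $\mathbb P(N>m)=\alpha_m$ and $N\ge n$. If $N\le2n$, apply $\hat\pi_0$ to the first $n$ patients. Otherwise, let $\varpi'$ be the average of the policies that $\hat\pi_0$ produces on the first two blocks of $n$ patients. Then apply the learner of Theorem 1(c), with benchmark $\varpi'$, to the other $N-2n$ patients. This is allowed because $\mathbb P(N-2n>m\mid N>2n)\ge\alpha_{m+2n}$, so the conditional tail has a finite series. Since $\mathbb E\varpi'=\mathbb E\hat\pi_0$, the new learner is at least as good on both criteria under every law.

It remains to find a strict gain. Let $Q$ be the law in the hypothesis. Let $Q^\dagger$ have the same covariate distribution and, given $X$, equally likely strata $11$ and $10$, with $Y(0)=0$ and $Y(1)=1$. Under $\frac34Q^\dagger+\frac14Q$, we have $A_L\ge\ell(\cdot,1)\ge1/8$ and $w\ge3/8$.

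The $n$-fold product of this mixture is at least $4^{-n}Q^n$. So, under the mixture, $0<\mathbb E\hat\pi_0(x)<1$ on a set of positive measure. On that set,
$$\mathbb E\{\varpi'(1-\varpi')\}\ge\tfrac12(\mathbb E\hat\pi_0)(1-\mathbb E\hat\pi_0)>0.$$
Thus, with positive probability, $\{0<\varpi'<1\}$ has positive measure. Raising $\varpi'$ to one there shows that the mixture is improvable relative to $\varpi'$. Since $\mathbb P(N>2n)>0$, the gain is strict. □

**Corollary 2.** Draw an independent index $I$ with $\mathbb P(I=m)=d_m$. A program defines an adaptive learner that stops at $N=I-1$ and returns $\hat\pi_I$. This learner obeys $\alpha$, and its expected gains are the discounted gains of the program. If $\Gamma(\alpha)=\infty$, Theorem 1(a) rules out dominance.

Suppose that $\Gamma(\alpha)<\infty$, and toss a fair coin for each patient. On heads, assign treatment according to $\varpi$ and record the observation. The recorded observations satisfy Assumption 1 with $e=\varpi$. Let $N$ be the number of heads before patient $I$. It is independent of the recorded observations, and $\mathbb P(N>m)\ge\alpha_{2m+2}/2$. Hence its tail has a finite series.

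Theorem 1(c) supplies a learner for this $N$, that is, a rule for each possible number of observations. On tails, treat the patient by applying the appropriate rule to the observations recorded so far. The discounted gains of this program are one half of the expected gains of that learner. □

### S2.5 Proof of Theorem 2

Put $L_0=\max\{16,4\log(2/\kappa)\}$ and $c_0=e^{-L_0}$. Then $\Gamma(\alpha)\ge\sum_{m\ge n}m^{-3/2}\ge n^{-1/2}$.

**Upper bound.** If $\Gamma(\alpha)\ge1$, return the benchmark. Otherwise, compute (1) for the single score $\psi_L$ with $y_L=1$, taking $H=1/\kappa$, $\eta=\kappa$, $n_0=n$ and $q_k=\alpha_{2^kn}$. Return $\hat\pi=\varpi+T(1-\varpi)$.

For $2^{k-1}n\le m<2^kn$, we have $\mathbb P(2^Kn>m)=q_k\le\alpha_m$. So the learner obeys $\alpha$. It is safe because $\mathbb ET\ge0$, and $\mathbb ET>0$ only if $A\ge\mu=\ell(1)>0$.

For a binary outcome, $\ell(y)$ is affine and $\ell(0)\le0$, so $(A_L)_+=\mu_+$. When $w>0$, the feasible policies are those with $\pi\ge\varpi$, and hence $G^*=(1-\varpi)\mu_+$. By Proposition 1,
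$$G^*-G(\bar\pi)\le\mu_+(1-\mathbb ET)\le a_0+\sup_{y>0}2ye^{-n_0y^2/(2H^2)}\le a_0+2Hn_0^{-1/2}.\tag{S5}$$
By (2), this is at most $C\Gamma(\alpha)$.

**Lower bound.** Consider $(1-t)Q^\sigma+tQ^\dagger$, with $Q^\sigma$ from Section S2.3 and $Q^\dagger$ from Section S2.4. Direct calculation gives
$$w=\tfrac12,\qquad A_L=\frac{3t-1}{4},\qquad A_U=\frac{1+t}{4},\tag{S6}$$
with $A=A_L$ for $\sigma=-1$ and $A=A_U$ for $\sigma=1$. For $t<1/3$, these values have opposite signs. For a safe learner that obeys $\alpha$, the $\alpha$-regular function $f(t)=\bar\pi_t-\varpi$ therefore vanishes on $[0,1/3]$.

Apply Lemma S3 with $\theta=1/6$ and $t_0=1/3$. Here $m_0=n$, so (S3) gives $\Lambda_0\ge\min\{1,\Gamma(\alpha)\}/27000$. At $t=1/3+\min\{1,\Gamma(\alpha)\}/30000$, we obtain $|f(t)|\le e^{-L_0/4}\le\kappa/2$. Consequently,
$$G^*-G(\bar\pi)\ge\{1-\varpi-f(t)\}A_L\ge\frac{3\kappa}{8}\Big(t-\frac13\Big),$$
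which is the required bound. □

### S2.6 Proof of Theorem 3

Since $N\le2^Kn$, the learner obeys $\alpha$ as in Section S2.5. Condition on the data of Steps 1 and 2, and write $\mathbb E'$ for the conditional expectation. Then
$$\mathbb E'v(\hat\pi)=(\mathbb E'T)\,v(\tilde\pi),\qquad\mathbb E'b(\hat\pi)=(\mathbb E'T)\,b(\tilde\pi).$$
By Proposition 1 and (4), either $\mathbb E'T=0$ or all factors are positive. This proves safety. The first inequality of the theorem is Jensen's inequality.

For the second, put
$$R=\{G^*-G(\pi^\circ)\}_+,\qquad s^*=\frac{\{b(\pi^\circ)\}_-+3\tau}{b(1)}.$$
With probability at least $1-1/n$, both estimates in Step 2 are within $\tau$ of their targets. Suppose that this event occurs and that $s^*\le1$. The mixture with weight $s^*$ has survival gain at least $3\tau$, so its estimated gain is at least $2\tau$. It follows that
$$\hat s\le s^*,\qquad b(\tilde\pi)\ge\tau,\qquad G(\tilde\pi)\ge G^*-R-s^*.$$

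Homogeneity and the Lipschitz property give $G(\hat\pi)\ge T_+G(\tilde\pi)-T_-$. By (S1), $\mathbb E'T_-\le\sum_k\mathbb E'D_k\le\alpha_n\le1/n$. With $\lambda=\mathbb E'T_+\in[\mathbb E'T,1]$, we obtain
$$G^*-\mathbb E'G(\hat\pi)\le(1-\lambda)G^*+\lambda(R+s^*)+1/n.$$
There are two cases.

- If $\mathbb E'\psi_g\ge\tau$, Proposition 1(c) gives $1-\lambda\le1/n$.
- Otherwise, (4) gives $G(\tilde\pi)\le\tau+\gamma$, and so $G^*\le R+s^*+\gamma+\tau$.

In both cases, the conditional regret is at most $R+s^*+\gamma+\tau+2/n$.

The regret never exceeds 2, which covers both $s^*>1$ and the exceptional event. Therefore
$$G^*-\mathbb E\,G(\hat\pi)\le\mathbb ER+\mathbb E\gamma+2\mathbb Es^*+\tau+4/n.$$
Finally, $b(1)\ge\kappa\mathbb P(U=10)$, and $\alpha_n\le1/n$ gives $\Gamma(\alpha)\ge(\log n/n)^{1/2}$. Together with (2), the latter yields $\tau+1/n\le C\Gamma(\alpha)$. □

### S2.7 Proof of Theorem 4

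Whenever $A_U\ge0$ in every subgroup, $G^*=(2M)^{-1}\sum_x\{A_L(x)\}_+$.

**Part (a).** Use the learner of Section S2.5 independently in each subgroup, with $n_0=\lfloor n/2\rfloor$, $H=2$, $\eta=1$ and $q_k=4^{-k}$. Then $\mathbb EN_x=3n_0/2\le n$ and $a_0\le Cn^{-1/2}$. The learner is safe in every subgroup.

A subgroup with $A_L(x)\le0$ has $\bar\pi(x)=1/2$ and contributes no regret. By (S5), each of the others contributes at most $Cn^{-1/2}/M$. Each realized gain is an average of $M$ independent terms bounded by $1/2$, which gives the variance bound.

**Part (b).** Put
$$L=\tfrac12\log(1/\varepsilon),\qquad\rho=\tfrac1{24}(L/n)^{1/2},\qquad t^\pm=\tfrac13\pm\tfrac{\rho}{600},\qquad I=[t^--2\rho,\,t^-].$$
Then $I\subset[1/5,1/3]$. Give subgroup $x$ the law in (S6) with parameter $t_x$. Draw the $t_x$ independently, equal to $t^+$ with probability $\varepsilon/2$ and uniform on $I$ otherwise. With $\Delta=\rho/800$, we have $A_L=\Delta$ at $t^+$, while $A_L\le-\Delta$ and $A_U\ge\Delta$ on $I$.

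Fix $x$ and let $f(t)=\mathbb E\{\hat\pi(x)-1/2\mid t_x=t\}$, where the expectation also averages over the other subgroups. This function has the form (S2) with $m=n$. Differentiating (S2) and applying the Cauchy–Schwarz inequality gives $|f'|\le[n/\{t(1-t)\}]^{1/2}\le3n^{1/2}$ on $I$.

The regret in subgroup $x$ is convex in the mean policy. By Jensen's inequality, its prior mean is at least
$$\Delta\Big[(1-\varepsilon/2)\,\bar f+(\varepsilon/2)\{1/2-f(t^+)\}\Big],\qquad\bar f=\frac1{2\rho}\int_I|f|.\tag{S7}$$
Both terms are nonnegative. If $\bar f\ge\varepsilon$, then (S7) is at least $\Delta\varepsilon/2$.

Suppose instead that $\bar f<\varepsilon$, and let $h=\max_I|f|$. Then $|f|\ge h/2$ on a subinterval of $I$ of length $\min\{\rho,h/(6n^{1/2})\}$. Hence $h\le4\varepsilon$ or $h^2\le\varepsilon L^{1/2}$. For small $\varepsilon$, either inequality implies $h\le\varepsilon^{1/4}=e^{-L/2}$. Lemma S2 with $\theta=1/8$ and $t=t^-$ then gives $|f(t^+)|\le2e^{-3L/8}\le1/4$. So (S7) is at least $\Delta\varepsilon/8$.

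Averaging over subgroups, the prior mean of $G^*-G(\bar\pi)$ is at least $\Delta\varepsilon/8$. The regret is bounded, and the prior probability of $\mathcal Q_\varepsilon$ tends to one as $M\to\infty$. For large $M$, some law in $\mathcal Q_\varepsilon$ therefore has regret at least $\Delta\varepsilon/16$. □

### S2.8 Proof of Theorem S1

For (a), let $Q^\sigma$ give $W$ the conditional law $F_+$ or $F_-$ according to the sign $\sigma(x)$. There is a $t_0\in(0,1/2]$ such that $\mathbb E\{a(W)\mid X\}$ has the strict sign of $\sigma$ under $(1-t)Q^\sigma+tQ$ for all $t\le t_0$. The proof of Theorem 1(a) then applies with $t_0$ in place of $1/6$ and with $\theta\le t_0/2$.

For (b), draw $N$ with $\mathbb P(N>m)=\alpha_m$. For $j\ge1$, construct $T_j$ as in the proof of Theorem 1(c), using the single score $\psi$ and $\eta=\kappa$. Return
$$\hat\pi=\varpi+\Big(\sum_j2^{-j}T_j\Big)(\pi-\varpi).$$
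By Proposition 1, the mean of the sum is zero if $\mathbb E\psi\le0$. If $\mathbb E\psi>0$, the mean is positive and $v(\pi)>0$. □
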